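# State Space Models under Promises and under Rounding: Two Exact Characterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarrof, Veitsman and Hahn (2024) identified the star-free languages as the regular languages that state space models (SSMs) with nonnegative gates can model at finite precision. We go beyond this theorem in two ways. First, we extend it from languages to all regular promise problems. A nonnegative SSM solves such a problem exactly when a counter-free automaton does, even if the SSM has unbounded states and exact real arithmetic. Signed and complex gates have matching characterizations by 2-groups and solvable groups. Second, we settle the case where gates lie in $[0,1]$ and the state itself is stored with finitely many fractional bits and unboundedly many integer bits. Here the star-free characterization fails. The recognizable regular languages are exactly those whose syntactic monoid contains only abelian 2-groups, and one further condition characterizes predictive modeling. All criteria are decidable, and none rests on a complexity assumption.

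## 1 Introduction

State space models such as Mamba (Gu and Dao, 2023) gain parallel training by restricting their recurrence to elementwise affine updates. Formal languages provide a way to measure what this restriction costs. A central result is Theorem 4 of Sarrof et al. (2024), which we call the *star-free theorem*: at finite precision, an SSM with nonnegative gates can predictively model a regular language if and only if the language is star-free.

Later work has varied the gates (Grazzi et al., 2025; Shakerinava et al., 2026), the number format (Alsmann et al., 2026; Nowak et al., 2026) and the block structure (Rochau, 2026). The resulting exact characterizations assume finite precision or bounded states, and they concern tasks with a prescribed answer on every input. SSMs can, however, maintain unbounded counters. This leaves two questions open.

The first is whether counters help when inputs are promised to be well formed. Outside the promise an SSM may behave in a non-regular way, so there may be no regular language to which the star-free theorem applies. We show that neither counters nor unlimited precision help on any regular promise problem. We also determine exactly what signed and complex gates add (Theorem 3).

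The second is what happens when an unbounded state is rounded. The precision model of Sarrof et al. limits the number of fractional bits, but their proof solves the recurrence over the reals. We show that the difference matters. If the state is rounded at each step, one nonnegative layer models a language that is not star-free (Proposition 5). We then determine the exact class for gates in $[0,1]$ (Theorem 6).

## 2 Background

### 2.1 State Space Models

**SSM Layers.** We use the framework of Sarrof et al. A layer maps inputs $x_t$ to outputs $z_t$ by
$$h_t=A(x_t)\circ h_{t-1}+B(x_t),\qquad z_t=\phi(h_t,x_t),\tag{1}$$
where $\circ$ is the elementwise product. The entries of $A$ are the *gates*. Typically
$$\phi(h,x)=\operatorname{Mix}_1(\operatorname{Norm}(\operatorname{Mix}_2(h,x)),x),\tag{2}$$
with RMSNorm and linear or (Swi)GLU mixing. The lowest layer reads embeddings of the symbol BOS and then of a word $w\in\Sigma^*$. Each further layer reads the outputs of the one below. A map $\rho$ turns the last output of the top layer into an answer in a finite set $Y$.

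**Tame Maps.** Fix an o-minimal expansion of the real field, and call a set or map *tame* if it is definable there with parameters. One may take $\mathbb R_{\mathrm{an},\exp}$ (van den Dries et al., 1994). Then polynomials, thresholds, exponentials, sigmoid, ReLU, Swish, normalization, and sine on a bounded interval are tame, as are their compositions. So is any map on a finite set.

We use cell decomposition and the following consequence (van den Dries, 1998, Ch. 3).

*Uniform finiteness:* for a tame map on $\mathbb R^d$ with finite range, there is a $C$ such that every line splits into at most $C$ intervals or points on which the map is constant.

**Definition 1.** An SSM is *tame* if all its maps $A,B,\phi,\rho$ are tame. For real gates, the product and the sum in (1) may each be followed by a tame nondecreasing function, applied entrywise.

This covers exact real arithmetic and saturating finite number formats. It also covers the setting of the proof of the star-free theorem, where the recurrence is exact and layer outputs are rounded. It does not cover rounding an unbounded state to a fixed grid, which we treat separately.

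**Fixed-Point States.** A *rounding rule* is a nondecreasing map $\operatorname{rnd}:\mathbb R\to\mathbb Z$ such that $|\operatorname{rnd}(x)-x|<1$ for all $x$, and $\operatorname{rnd}(x+2)=\operatorname{rnd}(x)+2$ whenever $x>0$ or $x+2<0$. Rounding up, down, toward zero, and to nearest (ties to even or away from zero) all qualify. Fix any such rule.

**Definition 2.** A *fixed-point SSM* has, for some $p$, all entries of $A$, $B$ and the initial states in $2^{-p}\mathbb Z$, all gates in $[0,1]$, and the update
$$h_t=2^{-p}\operatorname{rnd}\big(2^p(A(x_t)\circ h_{t-1}+B(x_t))\big).$$
Each layer has finitely many possible inputs $x$, and each $\phi(\cdot,x)$ is tame with finite range. Integer parts are unbounded.

The condition on $\phi$ holds when (2) is evaluated and then rounded, since normalized vectors are bounded. The gates of Mamba, Griffin, GLA and HGRN all lie in $[0,1]$.

### 2.2 Languages, Tasks and Promises

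An SSM *computes* $f:\Sigma^*\to Y$ if it answers $f(w)$ on every $w$. It *recognizes* $L$ if, after reading $w$ and an end symbol EOS, it reports whether $w\in L$. Let $\operatorname{Next}_L(w)$ be the set of symbols $\sigma$, possibly EOS, such that $w\sigma$ is a prefix of a word of $L\,\mathrm{EOS}$. The SSM *predictively models* $L$ if it answers $\operatorname{Next}_L(w)$ whenever this set is nonempty.

A *regular task* assigns to each $y\in Y$ a regular language $L_y$ of words on which $y$ is acceptable. A model *solves* the task if its answer is always acceptable. A promise is expressed by making every answer acceptable on the words that violate it. Recognition and predictive modeling of regular languages are special cases.

The *syntactic monoid* $M_f$ identifies words $w,w'$ when $f(uwv)=f(uw'v)$ for all $u,v$. We call $f$ *regular* if $M_f$ is finite, and write $M_L$ when $f$ is the indicator of $L$. Subgroups of a monoid need not contain its identity.

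For a class $\mathbf V$ of finite groups, a *$\mathbf V$-automaton* is a finite automaton, with an answer attached to each state, whose transition monoid has all its subgroups in $\mathbf V$. For trivial groups these are the counter-free automata, which recognize exactly the star-free languages (Schützenberger, 1965).

## 3 Theoretical Results

### 3.1 Counters and Precision Do Not Help on Regular Promise Problems

**Theorem 3.** *For each row below, a regular task is solved by a tame SSM with the given gates if and only if it is solved by a $\mathbf V$-automaton. This is decidable.*

| Gates | $\mathbf V$ |
|---|---|
| nonnegative | trivial groups |
| real | 2-groups |
| complex | solvable groups |

Applied to predictive modeling, the first row gives the star-free theorem in the setting of its proof. It also removes the restriction to finite precision and to (Swi)GLU mixing. Applied to promises, it gives the following.

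**Corollary 4.** *Two regular languages can be separated by a tame nonnegative SSM if and only if they can be separated by a star-free language.*

An example adapted from Place and Zeitoun (2016) shows why a new argument is needed. The input is $a^{n_1}b\cdots a^{n_k}b$, with the promise $n_i\equiv i\pmod 2$, and the answer is $k\bmod 2$. No counter-free automaton solves this task, since for large even $N$ it confuses
$$(a^{N+1}ba^Nb)^N\quad\text{and}\quad(a^{N+1}ba^Nb)^Na^{N+1}b.$$

A nonnegative SSM can answer correctly on both words, for every even $N$. It counts the blocks and checks whether twice the position within the current block ever equals the block number. This works whenever $n_k\ge k/2$.

Pumping a single factor does not refute SSMs either: all words $uv^nw$ with $n\geq3$ that satisfy the promise have the same answer. Corollary 4 nevertheless shows that every tame nonnegative SSM fails on some promised input.

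The proof of Theorem 3 is in Appendix A.2. We compactify the state space so that the answer becomes continuous and limits of words act on it. O-minimality gives each coordinate a linear or cyclic order that these limits preserve. It follows that the sets of inputs an SSM cannot tell apart obey the closure rules that govern $\mathbf V$-automata.

### 3.2 Rounding Takes Nonnegative SSMs beyond Star-Free Languages

**Proposition 5.** *A one-layer fixed-point SSM of the form (2), with linear mixing, predictively models the non-star-free language $(aa)^*bc\cup a(aa)^*bd$.*

*Proof.* Two entries $h,h'$ start at $0$ and gain $2^{-p}$ on each $a$. On $b$, their gates are $1$ and $1/2$, and their increments are $0$. After $a^nb$,
$$2^p(h-2h')=n-2\operatorname{rnd}(n/2).$$
This is $0$ for even $n$ and $\pm1$ for odd $n$. Normalizing it together with a constant entry $1$ preserves the distinction, so the SSM can choose between $c$ and $d$. At every other position, the current symbol determines the prediction, and $\operatorname{Mix}_1$ forwards it. ∎

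The star-free theorem therefore does not hold when finite precision is applied to the stored state. Its proof treats the effect of a fixed suffix as an affine map, and rounding invalidates that step.

### 3.3 Exact Characterization for Fixed-Point States

The construction above destroys a counter in order to read it. The next theorem determines the full power of rounding, at any depth and width.

**Theorem 6.** *A regular function $f$ is computed by a fixed-point SSM if and only if*

1. *every subgroup of $M_f$ is an abelian 2-group, and*
2. *for all words $u,v$, the sequence $f(uv^n)$ is eventually constant.*

*Layers of the form (2) with linear mixing suffice.*

**Corollary 7.** *Let $L$ be regular. A fixed-point SSM recognizes $L$ if and only if every subgroup of $M_L$ is an abelian 2-group. A fixed-point SSM predictively models $L$ if and only if, in addition, $\operatorname{Next}_L(uv^n)$ is eventually constant for all $u,v$. Both properties are decidable.*

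Thus PARITY can be recognized, although it cannot be predictively modeled. Neither $(aaa)^*$ nor the word problem of the dihedral group of order 8 can be recognized. The classes are the same for all rounding rules.

For necessity (Appendix A.3), we steer the SSM into a long stretch on which representatives of a given subgroup act by translations. Translations commute, and a fixed suffix can extract only residues modulo powers of two.

For sufficiency (Appendix A.4), Krohn–Rhodes decomposition is unsuitable because it reads its counters at every step. We instead cut the input into nested pieces so that each counter is read at most once per piece.

## 4 Discussion

**Related Work.** Merrill et al. (2024) gave conditional limits for SSMs through circuit complexity. Grazzi et al. (2025) showed the role of negative and complex eigenvalues in modular counting. Shakerinava et al. (2026) characterized the groups tracked by complex diagonal layers at finite precision, and Rochau (2026) did so for bounded continuous stacks in exact arithmetic. Both also obtain depth bounds, which we do not. Knorozova and Ronca (2024) proved a star-free characterization for cascades of sign or tanh neurons with positive recurrent weights. Jia (2026) applied o-minimal geometry to SSM lower bounds. Theorem 3 covers unbounded states, discontinuous maps and arbitrary regular promises together.

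Dependence on arithmetic has been observed before. Nowak et al. (2026) obtain parity from wrap-around integers, and Petty et al. (2026) obtain $(aa)^*$ from rounding in a non-diagonal model. Theorem 6 concerns monotone rounding in diagonal models, where saturating finite formats cannot count modulo two (Alsmann et al., 2026).

Our proof of Theorem 3 uses the description of pointlike sets by Henckell (1988) and van Gool and Steinberg (2019). It also uses Ellis semigroups on type spaces, in the manner of Newelski (2009). The search for a region on which all counting tests are constant resembles an argument of Yang et al. (2025). The induction over $\mathcal J$-classes follows the pattern of factorization forests (Simon, 1990) and their deterministic version (Colcombet, 2007).

**Take-Aways.** *First*, regular structure in the inputs helps a tame nonnegative SSM exactly as much as it helps a counter-free automaton. *Second*, more precision can reduce expressive capacity: the language of Proposition 5 is modeled with rounded states but not with exact ones. *Third*, with rounded states, classifying complete strings is strictly easier than predicting next symbols.

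**Limitations.** Our results concern expressiveness, and we report no experiments. Like those of Sarrof et al., our constructions use gates exactly equal to $0$ and $1$. Tameness excludes periodic functions of unbounded arguments. Theorem 6 does not cover gates above $1$, general promises, or rounding of unbounded intermediate values inside $\phi$.

## 5 Conclusion

For tame SSMs, the star-free theorem extends to every regular promise problem and has exact counterparts for signed and complex gates. For SSMs with gates in $[0,1]$ and unbounded fixed-point states, the boundary is given by abelian 2-groups.

## References

- Alsmann, Noori, Lange (2026). On the expressiveness of state space models via temporal logics. arXiv:2601.19467.
- Colcombet (2007). A combinatorial theorem for trees. ICALP.
- van den Dries (1998). *Tame Topology and O-minimal Structures.*
- van den Dries, Macintyre, Marker (1994). The elementary theory of restricted analytic fields with exponentiation. Ann. Math.
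- van Gool, Steinberg (2019). Pointlike sets for varieties determined by groups. Adv. Math. Numbering follows arXiv:1801.04638.
- Grazzi et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR.
- Gu, Dao (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- Henckell (1988). Pointlike sets: the finest aperiodic cover of a finite semigroup. J. Pure Appl. Algebra.
- Hindman, Strauss (2012). *Algebra in the Stone–Čech Compactification*, 2nd ed.
- Jia (2026). Non-commutative Lie-algebraic state-space models. arXiv:2610.00329.
- Knorozova, Ronca (2024). On the expressivity of recurrent neural cascades. AAAI.
- Krohn, Rhodes (1965). Algebraic theory of machines I. Trans. AMS.
- Merrill, Petty, Sabharwal (2024). The illusion of state in state-space models. ICML.
- Newelski (2009). Topological dynamics of definable group actions. J. Symb. Logic.
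- Nowak, Cotterell, Boumasmoud (2026). An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
- Petty, Merrill, Sabharwal (2026). A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094.
- Place, Zeitoun (2016). Separating regular languages with first-order logic. LMCS.
- Rhodes, Steinberg (2009). *The q-theory of Finite Semigroups.*
- Rochau (2026). Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027.
- Sarrof, Veitsman, Hahn (2024). The expressive capacity of state space models: A formal language perspective. NeurIPS.
- Schützenberger (1965). On finite monoids having only trivial subgroups. Inf. Control.
- Shakerinava, Khavari, Ravanbakhsh, Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- Simon (1990). Factorization forests of finite height. Theor. Comput. Sci.
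- Yang, Cadilhac, Chiang (2025). Knee-deep in C-RASP: A transformer depth hierarchy. NeurIPS.

## A Formal Definitions and Proofs

### A.1 Building Blocks

A *signal* is a sequence with values in a finite set that can be read, position by position, from the layers built so far. Any function of the current signals is again a signal, since it can be absorbed into $A$, $B$ or $\rho$.

**Lemma 8.** *One further layer can keep all existing signals and add any one of the following.*

- *A **latch**: the value of a signal at the latest flagged position, or a default if there is none.*
- *A **delay**: the value of a signal at the previous position.*
- *With complex gates, the running sum of a signal modulo $q$. For $q=2$, real gates suffice.*
- *In a fixed-point SSM, a **read-once counter** modulo $2^k$. Each position carries a reset, a read, or an increment in $\{0,\dots,2^k-1\}$. The first read after a reset returns the sum of the intervening increments modulo $2^k$.*

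*Latches and delays use gates in $[0,1]$ and work in both arithmetic models.*

The first three items are essentially due to Sarrof et al.

*Proof.* The layer outputs $(x_t,\operatorname{Norm}(Wh_t))$ for an integer matrix $W$, with one entry of $Wh_t$ held at $1$. Dimensions are padded with zeros. For bounded $Wh_t$, dividing by the constant entry recovers $Wh_t$ to any prescribed accuracy once $p$ is large.

A latch uses gate $0$ and writes a one-hot code at flagged positions. Elsewhere it uses gate $1$ and increment $0$.

A delay has one entry for each value $\tau$, initially $0$. The entry is set to $1$ when the signal is $\tau$ and is halved otherwise. For $p\ge2$, it equals $1$ if the current value is $\tau$, equals $1/2$ if the previous value is $\tau$ and the current one is not, and is at most $1/4$ otherwise. If no entry equals $1/2$, the previous value is the current one.

A running sum uses the gate $e^{2\pi ij/q}$ on input $j$, with initial state $1$ and increment $0$.

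A read-once counter has two entries $h,h'$. A reset clears both, and an increment $j$ adds $2^{-p}j$ to both. A read applies the gates $1$ and $2^{-k}$, where $p\ge k$. If the sum is $n$, then
$$2^p(h-2^kh')=n-2^k\operatorname{rnd}(n/2^k).$$
This integer is congruent to $n$ modulo $2^k$ and has absolute value below $2^k$, so it can be recovered. ∎

### A.2 Proof of Theorem 3

**Sufficiency.** By the Krohn–Rhodes theorem, in each of the three cases a $\mathbf V$-automaton is simulated by a cascade of set-reset automata and counters modulo primes $q$ with $\mathbb Z/q\in\mathbf V$. Each component reads the input symbol and the previous states of earlier components. Lemma 8 implements the components and the delays.

For necessity we use two published facts. Write $K_{\mathbf V}(G)$ for the smallest normal subgroup of $G$ with quotient in $\mathbf V$.

**Fact 9** (van Gool and Steinberg, 2019, Theorem 3.2). *Let $\eta:\Sigma^+\to S$ be a morphism onto a finite semigroup. Let $\operatorname{Sat}$ be the least family of subsets of $S$ that contains the singletons, is closed under subsets and setwise products, and contains $\bigcup K_{\mathbf V}(G)$ for every group $G\subseteq\operatorname{Sat}$ under setwise product. There is a morphism $\psi$ from $\Sigma^+$ to a finite semigroup with all subgroups in $\mathbf V$ such that every set $\eta(\psi^{-1}(n))$ lies in $\operatorname{Sat}$.*

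Their theorem says that $\operatorname{Sat}$ is the family of pointlike sets. To obtain this form, choose a relational morphism witnessing each non-pointlike set, lift it to $\Sigma^+$, and take the product.

**Fact 10** (Hindman and Strauss, 2012, Chs. 1–2). *A nonempty compact Hausdorff semigroup $T$ in which every map $t\mapsto st$ is continuous has an idempotent $\varepsilon$ such that $\varepsilon T\varepsilon$ is a group.*

**Step 1: a triangular form.** Fix a tame SSM that solves the task.

For complex gates, represent each state entry as $h=sk$ with $|s|=1$. Write its gate as $a=|a|\theta$, taking $\theta=1$ if $a=0$, and its increment as $b$. The update becomes
$$s'=\theta s,\qquad k'=|a|k+b/s'.$$
The real and imaginary parts of $k$ are each updated by a nondecreasing function of themselves.

For real gates, take $s\in\{\pm1\}$ and $s'=\theta s$. If $r_1,r_2$ are the nondecreasing functions of Definition 1, then $k'=s'r_2(r_1(|a|s'k)+b)$. This is nondecreasing in $k$ for either sign $s'$. For nonnegative gates, omit $s$.

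List the coordinates as follows: a real code for the last symbol, then the layers from the bottom up, with each $s$ before its $k$. Identify the circle with $[0,1)$ by a semialgebraic bijection preserving cyclic order. We obtain a space $D=D_1\times\dots\times D_n$ of *line*, *sign* and *circle* coordinates, an initial point $c_0$, a tame answer map $D\to Y$, and tame updates $F_\sigma:D\to D$.

The first $i$ coordinates of $F_\sigma(c)$ depend only on the first $i$ coordinates of $c$. With the earlier coordinates fixed, a line coordinate is updated by a nondecreasing map, and a circle coordinate by a rotation.

**Step 2: compactification.** Let $\Omega_i$ be the space of ultrafilters on the Boolean algebra of tame subsets of $D_1\times\dots\times D_i$. It is compact Hausdorff, its clopen sets correspond to the tame sets, and ordinary points are dense in it. Tame maps extend continuously.

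Put $\Omega=\Omega_n$, let $\Omega_0$ be a point, and write $\xi_i$ for the projection of $\xi\in\Omega$ to $\Omega_i$. A *fibre* will mean a fibre of $\Omega_i\to\Omega_{i-1}$.

An *upper set* is a tame set closed under increasing its last coordinate. For $\xi,\zeta\in\Omega_i$, write $\xi\le\zeta$ if every upper set in $\xi$ is in $\zeta$. For ordinary points, this says that the earlier coordinates agree and the last ones are in order.

**Lemma 11.** *(a) Each fibre is totally ordered by $\le$, and each clopen set meets it in a finite union of convex sets. (b) The set of tuples $\xi^1\le\dots\le\xi^k$ is the closure of the set of such tuples of ordinary points.*

*Proof.* Sets that ignore the last coordinate are upper sets, so comparable elements share a fibre. By cell decomposition, every tame set is a Boolean combination of upper sets. This gives antisymmetry and the claim about clopen sets.

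Suppose $\xi,\zeta$ share a fibre and are incomparable. Then there are upper sets $U,V$ with $U\setminus V\in\xi$ and $V\setminus U\in\zeta$. The projections of these two differences belong to one ultrafilter, so they share a point. Over that point the sections of $U$ and $V$ are not nested, which is impossible. This proves (a).

The set in (b) is closed by the definition of $\le$. For density, take tame sets $Z_j\in\xi^j$. After merging equal terms we may assume $\xi^1<\dots<\xi^k$. Choose upper sets $U_j\in\xi^{j+1}\setminus\xi^j$. Shrink $Z_j$ to lie inside $U_{j-1}$ and outside $U_j$, where these are defined. The projections of the $Z_j$ share a point. Any elements of $Z_1,\dots,Z_k$ over that point are increasing. ∎

Call a triple *cyclically ordered* if one of its cyclic shifts is nondecreasing. By (b), this relation is also the closure of its restriction to ordinary points.

**Step 3: limits of words.** Write maps on the right. Let $E$ be the closure of $\{F_w:w\in\Sigma^+\}$ in the compact product space $\Omega^\Omega$. The map $\beta\mapsto\alpha\beta$ is continuous for every $\alpha$, and $\alpha\mapsto\alpha F_w$ is continuous for every $w$. The second fact gives $EF_w\subseteq E$, and the first then gives $EE\subseteq E$.

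A closed relation preserved by every $F_w$ is preserved by every element of $E$. Applied to the relation $\xi_i=\zeta_i$, this shows that $E$ acts on each $\Omega_i$. By Step 1, Lemma 11(b) and continuity of $F_w$, the action preserves $\le$ at line coordinates and cyclic order at circle coordinates.

**Lemma 12.** *Let $K$ be a finite group with no nontrivial quotient in $\mathbf V$. Let $T\subseteq E\times K$ be a closed subsemigroup that projects onto $K$. Then some $e\in E$ satisfies $(e,g)\in T$ for all $g\in K$.*

*Proof.* By compactness and Zorn's lemma, we may assume that $T$ is minimal among closed subsemigroups projecting onto $K$. Take $\varepsilon=(e,1)$ from Fact 10. The group $W=\varepsilon T\varepsilon$ also projects onto $K$. Let $T$ act through its first component.

Fix $\xi\in\Omega e$. We show by induction on $i$ that $T$ fixes $\xi_i$. This is trivial for $i=0$, so assume it for $i-1$.

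The stabilizer $T'$ of $\xi_i$ is a closed subsemigroup containing $\varepsilon$. Its projection $K'$ is a subgroup of $K$. By minimality, it suffices to prove $K'=K$.

For each right coset $Q$ of $K'$, put
$$Z_Q=\{\xi_i\alpha:(\alpha,g)\in T,\ g\in Q\}.$$
These are compact subsets of the fibre over $\xi_{i-1}$. They are pairwise disjoint. Indeed, suppose $\xi_it=\xi_it'$, where $t,t'\in T$ project to $g,g'$. Then $(\varepsilon t\varepsilon)(\varepsilon t'\varepsilon)^{-1}\in W$ fixes $\xi_i$, so $K'g=K'g'$.

Colour each point of the orbit $O=\xi_iW$ by the coset $Q$ whose set $Z_Q$ contains it. Every coset occurs. The group $W$ acts on $O$ by bijections, and an element projecting to $g$ sends colour $Q$ to colour $Qg$.

Disjoint closed subsets of $\Omega_i$ are separated by clopen sets. By Lemma 11(a), $O$ therefore consists of finitely many maximal monochromatic convex blocks. There are three cases.

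- *Line coordinate.* The group $W$ permutes the blocks and preserves their order. It thus fixes every block and every colour, so $K'=K$.
- *Sign coordinate.* The fibre has two points, so $K'$ has index at most two. Here $\mathbb Z/2\in\mathbf V$, so $K'=K$.
- *Circle coordinate.* Merge the first and last blocks if they have the same colour. The blocks are now the maximal monochromatic arcs, and $W$ permutes them by cyclic shifts. Commutators therefore fix every colour, so $[K,K]\subseteq K'$. Here $\mathbf V$ contains all abelian groups, so $K=[K,K]=K'$.

Hence every $(\alpha,g)\in T$ fixes $\Omega e$ pointwise, that is, $e\alpha=e$. It follows that $(e,g)=\varepsilon(\alpha,g)\in T$. ∎

**Step 4: extracting an automaton.** Let $\eta:\Sigma^+\to S$ be a morphism onto a finite semigroup that recognizes every $L_y\cap\Sigma^+$. Let $\widehat E$ be the closure of $\{(F_w,\eta(w))\}$ in $E\times S$. It is a semigroup by the argument of Step 3. Define
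$$C(\alpha)=\{s:(\alpha,s)\in\widehat E\},\qquad \mathcal P=\{P:P\subseteq C(\alpha)\text{ for some }\alpha\in E\}.$$

The family $\mathcal P$ contains the singletons and is closed under subsets. It is closed under products because $C(\alpha)C(\beta)\subseteq C(\alpha\beta)$.

Let $G\subseteq\mathcal P$ be a group and put $K=K_{\mathbf V}(G)$. The subgroup $K_{\mathbf V}(K)$ is normal in $G$, and $\mathbf V$ is closed under extensions. Thus $K_{\mathbf V}(K)=K$. The set
$$T=\{(\alpha,P)\in E\times K:P\subseteq C(\alpha)\}$$
is a closed subsemigroup projecting onto $K$. Lemma 12 gives $\bigcup K\subseteq C(e)$ for some $e$. We conclude that $\operatorname{Sat}\subseteq\mathcal P$.

Now take $P\subseteq C(\alpha)$, and let $y$ be the value of the extended answer map at $c_0\alpha$. The elements $\beta\in E$ with answer $y$ at $c_0\beta$ form a neighbourhood of $\alpha$. So each $s\in P$ equals $\eta(w)$ for a word $w$ on which the SSM answers $y$. This word lies in $L_y$, and hence $\eta^{-1}(s)\subseteq L_y$. We have proved:

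$$\text{for every }P\in\operatorname{Sat}\text{ there is a }y\text{ with }\eta^{-1}(P)\subseteq L_y.\tag{3}$$

Take $\psi$ from Fact 9. By (3), all words with a given value under $\psi$ share an acceptable answer. The automaton that computes $\psi$, with a fresh initial state for the empty word, is therefore a $\mathbf V$-automaton solving the task.

This construction used only (3) and an acceptable answer for the empty word. These two conditions are thus necessary and sufficient, and both can be checked because $\operatorname{Sat}$ is computable. ∎

### A.3 Proof of Theorem 6: Necessity

Let a fixed-point SSM compute $f$. Let $\eta:\Sigma^*\to M=M_f$ be the syntactic morphism, and write $f=\bar f\circ\eta$.

Measure states in units of $2^{-p}$. Each entry is then an integer, updated by $h\mapsto\operatorname{rnd}(ah+b)$ with $b\in\mathbb Z$. A fixed word of layer inputs induces a nondecreasing map $\chi$ on each entry. If all its gates equal $1$, then $\chi$ is a translation. Otherwise it is *contracting*: $|\chi(h)|\le\lambda|h|+C$ for constants $\lambda<1$ and $C$.

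**Condition 2.** Suppose a layer receives the same inputs during every sufficiently late copy of $v$. This holds for the lowest layer. Sampled between copies, a translated entry is eventually an arithmetic progression. A contracted entry is eventually a bounded monotone integer sequence, and hence becomes constant.

For large $n$, the layer's output word during the $n$-th copy is thus a tame finite-valued function of $n$. It is therefore eventually constant. Induction over the layers gives Condition 2.

For Condition 1 we need the following lemma.

**Lemma 13.** *Let $G$ be a nontrivial subgroup of $M$, with identity $1$, and let $u$ be a word. There are nonempty words $w_g$ with $\eta(w_g)=g$, and vectors $c_g$, for $g\in G$, with the following property. For arbitrarily large $N$ there is a word $u_N$ with $\eta(u_N)=1$ such that, along any sequence of at most $N$ words $w_g$ read after $uu_N$, each $w_g$ adds $c_g$ to the state of the SSM.*

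*Proof.* We prove a version for the first $\ell$ layers by induction. It requires only $\eta(u_N)\in G$, but has two further requirements:

- $|u_N|$ is bounded by a polynomial in $N$;
- along the permitted sequences, the output word of layer $\ell$ during $w_g$ depends only on $g$, and not on $N$.

For $\ell=0$, any nonempty representatives work. Assume the statement for $\ell$. Within the budget of $N$ words, each $w_g$ induces a fixed map on each entry of layer $\ell+1$. Call an entry *leaky* if one of these maps is contracting. Every $w_g$ translates the other entries.

*Freezing the leaky entries.* Put $w_*=(\prod_gw_g)^{|G|}$, so that $\eta(w_*)=1$. The words $w_*$ and $w_gw_*$ contract every leaky entry. Hence a sufficiently large integer box $\mathcal B$ is invariant under all of them. From entries of size at most $m$, iterating $w_*$ reaches $\mathcal B$ in $O(\log m)$ steps.

Consider the finite semigroup generated by the pairs (action of $w_gw_*$ on $\mathcal B$, $g$). It maps onto $G$, so one of its subgroups does (van Gool and Steinberg, 2019, Lemma 2.2). The first components act by a nondecreasing map on each entry, so their powers eventually stabilize. The first projection of this subgroup is therefore a single idempotent. We obtain products $w'_g$ of the old words, with $\eta(w'_g)=g$, that all act on $\mathcal B$ as this idempotent.

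Entries grow by at most a constant per symbol, so after $uu_N$ they are polynomial in $N$. Read $O(\log N)$ copies of $w_*$ and then $w'_1$. The leaky entries now form a point of $\mathcal B$ fixed by every $w'_g$. Keep infinitely many $N$ for which this point is the same.

Put $r=|G|$. For large $N$, the remaining budget permits $rn$ words $w'_g$, where $n=\lfloor\kappa N\rfloor$ for a constant $\kappa>0$. Each of them adds a fixed vector $c'_g$ to the state of the first $\ell+1$ layers. Call the present state of those layers $s$.

*Freezing the outputs.* During $w'_g$, the inputs of layer $\ell+1$ and its leaky entries follow fixed trajectories. Its other entries differ from their starting values by constants. Its output word is therefore a tame finite-valued function of those starting values, and this function does not depend on $N$.

Colour $\nu\in\{0,\dots,n-1\}^G$ by the tuple of these $r$ output words at the state $s+\sum_g\nu_gc'_g$. By uniform finiteness, the colour changes $O(1)$ times along each axis-parallel line. So only $O(n^{r-1})$ pairs of adjacent points have different colours.

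For $m=\lfloor n^{1/(2r)}\rfloor$, the cube contains $\lfloor n/m\rfloor^r\ge2^{-r}n^{r-1/2}$ disjoint subcubes with $m$ points per side. For large $N$, one of them is monochromatic. Move to its least corner $\nu$ by reading $\nu_g$ copies of each $w'_g$. Any $m-1$ further words stay inside this subcube and within the budget.

The prefix read so far has length polynomial in $m$. Keep infinitely many $N$ with the same colour. This proves the statement for $\ell+1$, with words $w'_g$ and budget $m-1$.

After the last layer, append one representative to $u_N$ to make its value $1$. ∎

**Subgroups are abelian.** Apply Lemma 13 with $N\ge3$. The words $uu_Nw_gw_hw_1$ and $uu_Nw_hw_gw_1$ lead to the same state and end in the same symbol. Hence
$$\bar f(\eta(u)\,gh\,\eta(v))=\bar f(\eta(u)\,hg\,\eta(v))$$
for every $v$. Since $u$ was arbitrary and $M$ is syntactic, $gh=hg$.

**Subgroups are 2-groups.** Suppose $g\in G$ has odd order $q>1$. Choose $u,v$ such that $\bar f(\eta(u)\,g\,\eta(v))\ne\bar f(\eta(u)\,1\,\eta(v))$, where $1$ is the identity of $G$. Apply Lemma 13, and replace $v$ by $w_1v$ so that it is nonempty. For $0\le n\le N$, the state after $uu_Nw_g^n$ is affine in $n$.

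Follow the finitely many layer updates caused by $v$. We maintain a partition of $\{0,\dots,N\}$ into $O(1)$ arithmetic progressions whose steps are powers of two. On each progression, the state is affine in $n$ and the current layer input is constant. The bound is independent of $N$.

To update an entry, first split each progression by the sign of $ah+b$. Then split it by the index of its terms modulo $2^{p+1}$. On each part, consecutive values of $ah+b$ have the same sign and differ by an even integer. The rounding error is thus constant, so the new entry is affine in $n$. Once all entries of the layer are updated, uniform finiteness lets us split into boundedly many intervals on which the layer output is constant.

At the end, the answer is constant on each progression. For large $N$, some progression has at least $q$ terms. Its step is a power of two, so it contains values congruent to both $0$ and $1$ modulo $q$. This contradicts the choice of $u,v$. By Cauchy's theorem, $G$ is a 2-group. ∎

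### A.4 Proof of Theorem 6: Sufficiency

Keep $M,\eta,\bar f$ as above. We use Green's relations $\mathcal R,\mathcal L,\mathcal J$ and $\mathcal H=\mathcal R\cap\mathcal L$, with these standard facts (Rhodes and Steinberg, 2009, Appendix A).

- Left multiplication preserves $\mathcal R$.
- *Stability:* $xm\mathrel{\mathcal J}x$ implies $xm\mathrel{\mathcal R}x$, and $mx\mathrel{\mathcal J}x$ implies $mx\mathrel{\mathcal L}x$.
- *Green's lemma:* if $xm\mathrel{\mathcal R}x$, right multiplication by $m$ is a bijection between the $\mathcal H$-classes of $x$ and $xm$. Its inverse is a right multiplication.
- The right multiplications preserving an $\mathcal H$-class induce a simply transitive group on it. This *Schützenberger group* is a quotient of a subgroup of $M$.

Let $v^\omega$ denote the idempotent power of $v$. Let $\approx$ be the least equivalence relation on $M$ with $uv^\omega\approx uv^{\omega+1}$ for all $u,v\in M$. By Condition 2, $\bar f$ is constant on its classes. Moreover,
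$$x\approx y\Rightarrow mx\approx my,\qquad x\approx y\Rightarrow x\mathrel{\mathcal R}y,\qquad x\mathrel{\mathcal H}y\Rightarrow x\approx y.\tag{4}$$
The first two implications hold on the generating pairs. For the third, write $y=xv$. Then $v$ permutes the $\mathcal H$-class of $x$, so $x=xv^\omega\approx xv^{\omega+1}=y$.

**Lemma 14.** *For some $k,r$ there is a map $\gamma:M\to(\mathbb Z/2^k)^r$ that is injective on each $\mathcal H$-class and has the following property. If $ym\mathrel{\mathcal R}y$, then $\gamma(ym)-\gamma(y)$ depends only on $m$ and the $\mathcal H$-class of $y$.*

*Proof.* Work in one $\mathcal R$-class. Fix an $\mathcal H$-class $H_0$ in it and a base point of $H_0$. The base point identifies $H_0$ with its Schützenberger group $\Gamma$, which is an abelian 2-group by Condition 1.

For each $\mathcal H$-class $H$, choose $a_H,b_H\in M$ giving mutually inverse right multiplications $H_0\to H$ and $H\to H_0$. For $y\in H$, put $\gamma(y)=yb_H$, viewed in $\Gamma$. If $ym\in H'$, then $\gamma(ym)$ is obtained from $\gamma(y)$ by the element of $\Gamma$ induced by $a_Hmb_{H'}$. Finally, embed the groups for all $\mathcal R$-classes in one $(\mathbb Z/2^k)^r$. ∎

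Let $X\subseteq M$ be closed under taking factors. An *$X$-parser* is a fixed-point SSM that marks some positions. The marks cut the input into *pieces*, each complete piece ending at a mark. The *value* of a piece is its image under $\eta$. We require:

- **(P1)** At each position $t$, the parser outputs some $\mu_t\in M$ that is $\approx$-equivalent to the value of the current piece up to $t$. If $t$ is marked, $\mu_t$ equals that value.
- **(P2)** For some $K\ge1$, no $K$ consecutive complete pieces have their product in $X$.

Marking every position gives an $\emptyset$-parser.

An $M$-parser makes fewer than $K$ marks on any input. Latches and delays can retain the values of any fixed number of recent complete pieces. Multiplying all earlier pieces by $\mu_t$ gives an element $\approx$-equivalent to the value of the whole prefix, by (4). This determines $f$. It therefore suffices to prove the next lemma.

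**Lemma 15.** *Let $J$ be a maximal $\mathcal J$-class outside $X$, and put $X'=X\cup J$. An $X$-parser can be extended to an $X'$-parser.*

*Proof.* The set $X'$ is closed under factors by maximality of $J$. Let $m_1,m_2,\dots$ be the values of the old pieces. Give the end of old piece $i$ a *new mark* if
$$m_{\max(1,i-K)}\cdots m_i\notin X'.$$
Any $K+1$ consecutive new pieces contain such a product as a factor. So (P2) holds for $X'$.

To establish (P1), consider a new piece that begins with old piece $a$. Let $t$ be a position in it that lies in old piece $i+1$. Put $y_i=m_a\cdots m_i$, with $y_{a-1}=1$, and put $i_0=a+K-1$. By (4), it suffices to output an element $\approx$-equivalent to $y_i\mu_t$, and to output $y_i\mu_t$ itself at a new mark.

Retain the last $K+1$ old values, together with their new marks. These reveal whether $i<i_0$, $i=i_0$ or $i>i_0$. If $i<i_0$, they determine $y_i$, and we output $y_i\mu_t$.

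Now let $i\ge i_0$, and put $s_i=m_{i-K+1}\cdots m_i$. We claim that
$$s_i\in J,\qquad y_i\mathrel{\mathcal R}y_{i_0},\qquad y_i\mathrel{\mathcal L}s_i.\tag{5}$$
Old piece $i$ has no new mark, so $s_i\in X'$. By (P2), $s_i\notin X$, and thus $s_i\in J$. For $i>i_0$, the same reasoning gives $s_{i-1}m_i\in J$. Stability yields $s_{i-1}m_i\mathrel{\mathcal R}s_{i-1}$, and left multiplication yields $y_i\mathrel{\mathcal R}y_{i-1}$. Since $y_{i_0}=s_{i_0}$, all these $y_i$ lie in $J$. Stability then gives the last part of (5).

Latch $y_{i_0}$. By (5), the $\mathcal H$-class of $y_i$ is now a signal.

Take $r$ read-once counters and reset them at the end of old piece $i_0$. At the end of each later old piece $j$ without a new mark, add $\gamma(y_j)-\gamma(y_{j-1})$. By Lemma 14, this increment is known without reading the counters. There are two cases at position $t$.

*Case 1: $s_i\mu_t\in J$.* Then $t$ is not a new mark. Stability and left multiplication give $y_i\mu_t\mathrel{\mathcal R}y_i$. Choose a fixed representative $\hat y$ of the $\mathcal H$-class of $y_i$, and output $\hat y\mu_t$. By Green's lemma, $\hat y\mu_t\mathrel{\mathcal H}y_i\mu_t$. By (4), the output is as required.

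*Case 2: $s_i\mu_t\notin J$.* Let $\mu$ be the true value of old piece $i+1$ up to $t$. By (4), $s_i\mu\mathrel{\mathcal R}s_i\mu_t$, so $s_i\mu\notin J$. It also lies outside $X$, because its factor $s_i$ does. Hence $s_i\mu$ and all its extensions lie outside $X'$. Case 2 thus persists to the end of this old piece, and that end receives a new mark.

Read the counters at the first position where Case 2 holds. No increment or reset occurs there. The result is $\gamma(y_i)-\gamma(y_{i_0})$, which together with the $\mathcal H$-class determines $y_i$. Latch $y_i$, and output $y_i\mu_t$ for the rest of the piece.

Each counter is read at most once per reset. All resets, increments and reads are determined by signals that do not depend on these counters. So finitely many layers from Lemma 8 implement the construction. ∎

Adding the $\mathcal J$-classes one at a time produces an $M$-parser and completes the proof of Theorem 6. ∎

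### A.5 Proof of Corollary 7

In a given fixed-point SSM, we may forward the input symbol through all layers, and we may increase $p$ by rescaling the states. Lemma 8 can therefore be applied on top of it.

**Recognition.** A latch and a delay detect whether the input has the form $\Sigma^*\mathrm{EOS}$. Recognizing $L$ is thus equivalent to computing the indicator $f$ of $L\,\mathrm{EOS}$. Condition 2 always holds, since $f(uv^n)=0$ for nonempty $v$ and $n\ge2$.

A word containing EOS has square zero in $M_f$. Two words of $\Sigma^+$ are identified in $M_f$ exactly when they are identified in $M_L$. So the two monoids have the same nontrivial subgroups, and Theorem 6 gives the claim.

**Predictive modeling.** A delay and a latch detect the first symbol that is missing from the preceding prediction. From then on the SSM can answer $\emptyset$. Predictively modeling $L$ is thus equivalent to computing $\operatorname{Next}_L$ on all words.

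This function has syntactic monoid $M_L$. Indeed, it is determined by the image of its argument in $M_L$, and $w\in L$ exactly when $\mathrm{EOS}\in\operatorname{Next}_L(w)$. Theorem 6 again gives the claim.

Finally, Condition 1 can be checked in the finite monoid, and Condition 2 amounts to the finitely many equations $\bar f(uv^\omega)=\bar f(uv^{\omega+1})$. ∎
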